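# From Linear to Nonlinear Mean Ergodic Theorems for Nonexpansive Semigroups in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonexpansive semigroups, in discrete or continuous time, which act on closed convex subsets of real $L^p$ spaces, $1<p<\infty$, and have a common fixed point. We prove that a sequence of probability measures averages every orbit of every such semigroup weakly to a common fixed point if and only if its Fourier transforms tend to zero at every nonzero frequency. Averages along polynomial times and along the primes also converge weakly. For $p\notin\{4,6,8,\dots\}$, every linear coefficient of an orbit is a uniform limit of Fourier–Stieltjes transforms. For these exponents, every bounded sequence of measures whose averages converge for all plane rotations gives weakly convergent averages for all such semigroups, and weak $\omega$-limit sets are invariant. Finally, averages along the primes converge weakly for every nonexpansive map with a fixed point on a closed convex subset of a uniformly convex space with a Fréchet differentiable norm.

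2020 Mathematics Subject Classification: Primary: 47H25, 47H20; Secondary: 47H09, 43A60

Keywords and phrases: Nonexpansive semigroup, nonlinear ergodic theorem, Fourier–Stieltjes transform, prime numbers.

## 1. Introduction

All Banach spaces below are real. The letter $G$ stands for $\mathbb R$ or $\mathbb Z$, $G_+=G\cap[0,\infty)$, and $\hat G$ is the dual group $\mathbb R$ or $\mathbb R/2\pi\mathbb Z$. For $G=\mathbb Z$, integrals $ds$ are sums.

Let $C$ be a nonempty closed convex set in a Banach space $E$. By a *nonexpansive semigroup* on $C$ we mean maps $T(s):C\to C$, $s\in G_+$, such that

1. $\|T(s)x-T(s)y\|\le\|x-y\|$;
2. $T(0)=I$ and $T(s+t)=T(s)T(t)$;
3. every orbit $s\mapsto T(s)x$ is continuous on $G_+$.

We always assume that the set $\mathscr F$ of common fixed points is nonempty. For $G=\mathbb Z$, the semigroup consists of the powers of one map.

Thuy and Hieu [24] solved a variational inequality over $\mathscr F$ by three implicit schemes. One of them evaluates the semigroup at a single time in each step. The other two use the mean

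$$\frac1t\int_0^tT(s)x\,ds,\tag{1.1}$$

because it is almost fixed when $t$ is large. This contrast raises the question of how much of an orbit must be sampled for its average to find a point of $\mathscr F$. We therefore study the means themselves, and ask for which measures $\mu_n$ on $G_+$ the sequence

$$M_nx=\int T(s)x\,d\mu_n(s)\tag{1.2}$$

converges. Weak convergence is the right notion, since (1.1) can fail to converge in norm even in Hilbert space; see [3] for a recent example.

Baillon proved the weak convergence of Cesàro means in Hilbert space [1] and in $L^p$ [2]. Brezis and Browder [6] admitted more general weights. Bruck and Reich then obtained the following result.

**Theorem 1.1.** [9, 19] *Let $E$ be uniformly convex with a Fréchet differentiable norm, and let $G=\mathbb Z$. If the $\mu_n$ are probability measures with $\sum_s|\mu_n(s+1)-\mu_n(s)|\to0$, then $M_nx$ converges weakly to a fixed point.*

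Later versions for commutative semigroups, such as [16], retain the asymptotic translation invariance of the means. This excludes sampling along the squares or the primes. For unitary groups, invariance is unnecessary. Write $\hat\mu(\xi)=\int e^{i\xi s}d\mu(s)$.

**Theorem 1.2.** [5] *For probability measures $\mu_n$, the means (1.2) converge to the projection of $x$ onto $\mathscr F$, for all unitary groups and all $x$, if and only if*

$$\hat\mu_n(\xi)\to0\quad\text{for every }\xi\in\hat G\setminus\{0\}.\tag{1.3}$$

Further linear results, including averages along the primes, can be found in [4, 12]. The nonlinear work closest to ours is [8] and [22]. In [8], Bruck gave conditions under which a weak $\omega$-limit set in Hilbert space is invariant. In [22], Ruess and Summers proved weak almost periodicity for asymptotically isometric orbits.

We prove the following, with no additional condition on the orbit.

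* In $L^p$, $1<p<\infty$, condition (1.3) on probability measures is necessary and sufficient for the nonlinear ergodic theorem (Theorem 3.3). Means along polynomials and primes converge weakly (Corollary 3.4).
* If $p\notin\{4,6,\dots\}$, each function $\langle T(\cdot)x,g\rangle$ is a uniform limit of Fourier–Stieltjes transforms (Theorem 3.1). Plane rotations then decide the convergence of (1.2) for every bounded sequence of signed measures (Theorem 3.2). Weak $\omega$-limit sets are invariant for these $p$ (Theorem 3.5).
* Means along the primes converge weakly in all the spaces of Theorem 1.1 (Corollary 3.7).

We know of no earlier proof of Theorems 3.1–3.3, even in Hilbert space. The main step is Lemma 2.4. The distance between two points of an orbit decreases when both move forward, and a compactness argument makes this convergence uniform after one point has been sent to infinity.

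Section 2 contains the tools, and Section 3 the theorems and their proofs.

## 2. Preliminaries

A *transform* is a real-valued function $\psi(h)=\int e^{i\xi h}d\rho(\xi)$ on $G$, where $\rho$ is a finite complex measure on $\hat G$. Let $\mathscr A$ be the uniform closure of the restrictions of transforms to $G_+$. This linear space contains the constants and all continuous functions vanishing at infinity.

We fix a limit $\mathfrak m$ of the functionals $N^{-1}\int_0^N\cdot\,ds$ along a free ultrafilter. It is a translation invariant mean on the bounded continuous functions on $G_+$.

We quote two results.

**Lemma 2.1.** [10] *Let $C$ be a bounded closed convex subset of a uniformly convex space. There is a continuous, convex, strictly increasing function $\gamma$ with $\gamma(0)=0$ such that*

$$\gamma\Big(\Big\|S\Big(\sum c_ix_i\Big)-\sum c_iSx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Sx_i-Sx_j\|\big)$$

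*for every nonexpansive $S:C\to C$ and every convex combination of points $x_i\in C$.*

We call the differences on the right *defects*.

The next result is due to Green, Tao and Ziegler [14, 15], and we use the formulation in [13]. Put $\vartheta(n)=\log n$ for prime $n$ and $\vartheta(n)=0$ otherwise. Euler's function is denoted by $\phi$.

**Lemma 2.2.** *Let $W$ be the product of the primes below $w$, and let $\nu_{w,b}(n)=\phi(W)\vartheta(Wn+b)/W$. For each $d\ge2$, the Gowers norms satisfy*

$$\lim_{w\to\infty}\limsup_{N\to\infty}\ \max_{1\le b\le W,\ (b,W)=1}\big\|(\nu_{w,b}-1)1_{[1,N]}\big\|_{U^d(\mathbb Z/dN\mathbb Z)}=0.$$

The following lemma holds the linear theory that we need.

**Lemma 2.3.** *Let $\mu_n$ be signed measures on $G_+$ with bounded total variations, and suppose that $\hat\mu_n\to\sigma$ pointwise.*

(a) *For $f\in\mathscr A$, the integrals $\int f\,d\mu_n$ converge, and the limit depends only on $f$ and $\sigma$.*

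(b) *Suppose that the $\mu_n$ are probability measures and that $\sigma$ vanishes off a countable set. If $f\in\mathscr A$ and $\mathfrak m|f|=0$, then $\int|f|\,d\mu_n\to0$.*

*Proof.* For the transform $\psi$ of $\rho$, dominated convergence gives $\int\psi\,d\mu_n\to\int\sigma\,d\rho$. Uniform approximation yields (a).

For (b), choose $\psi$ with $|f-\psi|\le\varepsilon$. Write $\psi=\psi_d+\psi_c$ according to the discrete and continuous parts of $\rho$. Since $\psi_c^2$ is the transform of a continuous measure, $\int\psi_c^2d\mu_n\to0$, and likewise $\mathfrak m\psi_c^2=0$. Hence $\mathfrak m(|\psi_d|-\varepsilon)^+=0$. A nonnegative almost periodic function of mean zero vanishes, so $|\psi_d|\le\varepsilon$. Thus $\limsup\int|f|\,d\mu_n\le2\varepsilon$. ∎

A *kernel* is a bounded real function $K$ on $G_+^2$. The letter $q$ always denotes an ultrafilter on $G_+$ tending to infinity. Put

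$$K_q(s,h)=\lim_{t\to q}K(s,t+s+h),\qquad s\in G_+,\ h\in G.$$

We use two properties, each required for every $q$ and every $\varepsilon>0$.

* $K$ is *descending* if there is $R$ such that $K_q(s',h)\le K_q(s,h)+\varepsilon$ for $R\le s\le s'$ and all $h\in G$.
* $K$ is *regular* if there are $R$ and a transform $\psi$ such that $|K_q(s,h)-\psi(h)|\le\varepsilon$ for $s\ge R$ and all $h\in G$.

Regular kernels form a uniformly closed linear space. Descending kernels form a uniformly closed convex cone containing that space. If

$$K(s+h,t+h)\le K(s,t)+o(1)\quad\text{as }s,t\to\infty,\text{ uniformly in }h\in G_+,\tag{2.1}$$

then $K$ is descending, and $\lim_tK(t+h,t+h')$ exists for all $h,h'$.

For a curve $v$ on $G_+$, put $v(t)=v(0)$ when $t<0$. For a finitely supported $c:G\to\mathbb R$, write $v_c(t)=\sum_hc_hv(t+h)$. We call a bounded, uniformly continuous curve *steady* if for each $\varepsilon>0$ there is $L$ such that

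$$\limsup_{t\to\infty}\|v_c(t)\|\le\varepsilon\|c\|_1+L\liminf_{t\to\infty}\|v_c(t)\|\quad\text{for all }c.$$

This holds in particular if every $\|v_c(t)\|$ converges.

The next proof combines Calderón's transference argument, the duality description of uniform limits of transforms (compare [18]), and the argument of Dini's theorem.

**Lemma 2.4.** *Let $v$ be a steady curve in an $L^r$ space, $2\le r<\infty$. Let $K$ be a uniform limit of kernels $\langle v(t),y(s)\rangle$, each with a bounded function $y:G_+\to L^{r'}$. If $K$ is descending, then it is regular.*

*Proof.* Give the bounded, uniformly continuous $L^r$-valued curves the seminorm $(\mathfrak m\|f\|^r)^{1/r}$, and let $Z$ be the associated Banach space. Clarkson's inequality

$$\Big\|\frac{a+a'}2\Big\|^r+\Big\|\frac{a-a'}2\Big\|^r\le\frac{\|a\|^r+\|a'\|^r}2\tag{2.2}$$

passes to $Z$, so $Z$ is reflexive. The map $b(h)=v(\cdot+h)$ from $G$ to $Z$ is bounded and continuous. The weak closure $B$ of its range is weakly compact.

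We first show that $h\mapsto\langle b(h),\eta\rangle$ is a uniform limit of transforms for each $\eta\in Z^*$. Let $a\in L^1(G)$ be supported in $[-A,A]$. By the Riesz–Thorin theorem, convolution with $a$, or with its reflection, has norm at most $\|a\|_1^{1-2/r}\|\hat a\|_\infty^{2/r}$ on $L^r(G)$. By Fubini's theorem, the same bound holds on $L^r(G;L^r)$. Apply it to $v1_{[-A,N+A]}$, divide by $N^{1/r}$, and let $N\to\infty$. We get

$$\Big\|\int a(h)b(h)\,dh\Big\|_Z\le\|a\|_1^{1-2/r}\|\hat a\|_\infty^{2/r}\sup\|v\|.$$

Consequently, for every $\varepsilon>0$,

$$\Big|\int a(h)\langle b(h),\eta\rangle dh\Big|\le\varepsilon\|a\|_1+L_\varepsilon\|\hat a\|_\infty.$$

The Hahn–Banach theorem in $L^1(G)\oplus C_0(\hat G)$ now writes $\langle b(\cdot),\eta\rangle$ as a transform plus a function bounded by $\varepsilon$. The bound holds everywhere, by continuity.

Fix $q$ and $\varepsilon$, and choose $y$ with $|K(s,t)-\langle v(t),y(s)\rangle|\le\varepsilon$. Put $f_s(h)=\lim_{t\to q}\langle v(t+s+h),y(s)\rangle$. Steadiness gives a constant $L$, independent of $s$, such that

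$$\Big|\sum c_hf_s(h)\Big|\le\varepsilon\|c\|_1+L\Big\|\sum c_hb(h)\Big\|_Z.$$

By the Hahn–Banach theorem in $\ell^1(G)\oplus Z$, there are $\eta(s)\in Z^*$ with $\|\eta(s)\|\le L$ and

$$|K_q(s,h)-\langle b(h),\eta(s)\rangle|\le2\varepsilon\quad\text{for all }s,h.\tag{2.3}$$

Since $K$ is descending, there is $R$ such that

$$\langle z,\eta(s')\rangle\le\langle z,\eta(s)\rangle+5\varepsilon\qquad(z\in B,\ R\le s\le s').\tag{2.4}$$

Choose $s_n\ge R$ with $s_n\to\infty$ and $\eta(s_n)\rightharpoonup\eta$. Then (2.4) gives $\langle z,\eta\rangle\le\langle z,\eta(s)\rangle+5\varepsilon$ for $s\ge R$ and $z\in B$.

For the opposite bound, note that the weakly open sets $\{z:\langle z,\eta(s_n)-\eta\rangle<\varepsilon\}$ cover $B$. Finitely many of them suffice. If $s$ exceeds the corresponding $s_n$, then (2.4) gives $\langle z,\eta(s)\rangle\le\langle z,\eta\rangle+6\varepsilon$ on all of $B$.

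By (2.3), $|K_q(s,h)-\langle b(h),\eta\rangle|\le8\varepsilon$ for all large $s$ and all $h$. By the first part of the proof, $K$ is regular. ∎

For a bounded curve $v$ in a reflexive space, let $V(v)$ be the closed linear span of its weak cluster points at infinity.

**Lemma 2.5.** *Let $v$ and $y$ be bounded continuous curves in a reflexive space and in its dual. If the kernel $\langle v(t),y(s)\rangle$ is regular, then $\langle w,y(\cdot)\rangle\in\mathscr A$ for every $w\in V(v)$. If the space is a Hilbert space and $y=v$, this holds for every vector $w$.*

*Proof.* If $w$ is the weak limit of $v$ along $q$, then $\langle w,y(s)\rangle=K_q(s,-s)$. For large $s$, this is within $\varepsilon$ of a transform $\psi(-s)$. A compactly supported continuous correction makes the estimate valid for all $s$. So the function belongs to $\mathscr A$, and the first assertion follows by linearity and closure. In the Hilbert case, $\langle w,v(s)\rangle\to0$ whenever $w\perp V(v)$. ∎

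Our last tool is an embedding of $L^p=L^p(\Omega)$ into a Hilbert space. For $p<2$ it is Schoenberg's [23]. For $p>2$ it uses the covariance of fractional Brownian motion of higher order. The excluded exponents are those familiar from the equimeasurability theorem [21].

For $p\ne2$, let $\mathscr K$ be the space of continuous functions $\kappa$ on $\mathbb R^2$ which vanish on both axes and satisfy $\kappa(\lambda a,\lambda b)=|\lambda|^p\kappa(a,b)$ for real $\lambda$. Its norm is $\sup|\kappa(a,b)|/(|a|^p+|b|^p)$. For $p=2$, let $\mathscr K$ consist of the multiples of $ab$. In both cases $\mathscr K$ contains $|a|^{p-2}ab$ and

$$\kappa_{\alpha\beta}(a,b)=|\alpha a-\beta b|^p-|\alpha a|^p-|\beta b|^p,\qquad0\le\alpha,\beta\le1.$$

For $x,y\in L^p$, write $\kappa[x,y]=\int_\Omega\kappa(x,y)$.

**Lemma 2.6.** *Let $1<p<\infty$ and $p\notin\{4,6,\dots\}$. There is a map $\Phi$ from $L^p$ to a Hilbert space $H$, bounded and uniformly continuous on bounded sets, with the following properties.*

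(a) *$\langle\Phi x,\Phi y\rangle=\kappa_0[x,y]$ for some $\kappa_0$ in the closed linear span of the $\kappa_{\alpha\beta}$.*

(b) *For $\kappa\in\mathscr K$ and $\varepsilon>0$, there is $\Psi:L^p\to H$, bounded on bounded sets, such that $|\kappa[x,y]-\langle\Psi x,\Phi y\rangle|\le\varepsilon(\|x\|^p+\|y\|^p)$.*

*Proof.* For $p=2$, take $\Phi=I$. Otherwise let $d$ be the integer with $2d<p<2d+2$, and put

$$e(z)=e^{iz}-\sum_{j=0}^d\frac{(iz)^j}{j!}.$$

Regard $H_1=L^2(\mathbb R,|\theta|^{-p-1}d\theta;\mathbb C)$ as a real Hilbert space. Since $|e(z)|=O(\min(|z|^{d+1},|z|^d))$, the formula $\Phi_1(a)(\theta)=e(a\theta)$ defines a continuous map $\mathbb R\to H_1$, and $\|\Phi_1(a)\|^2$ is a constant multiple of $|a|^p$. Let $H=L^2(\Omega;H_1)$ and $\Phi x=\Phi_1\circ x$. By continuity and homogeneity,

$$\|\Phi_1(a)-\Phi_1(b)\|^2\le\varepsilon(|a|^p+|b|^p)+L_\varepsilon|a-b|^p.$$

This gives the uniform continuity.

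(a) For a smooth even function $f$ with $f(\theta)=O(|\theta|^{2d})$ at infinity, put

$$\Lambda f=\int(f-f_0)(\theta)\,|\theta|^{-p-1}d\theta,$$

where $f_0$ is the Taylor polynomial of $f$ of degree $2d$ at zero. Scaling gives $\Lambda(\cos z\theta)=c_p|z|^p$. We may differentiate this identity $j\le d$ times in $z$. Indeed, for bounded $z$ the differentiated remainder is $O(\min(|\theta|^{2d+2},|\theta|^{2d}))$.

The function $\operatorname{Re}\big(e(a\theta)\overline{e(b\theta)}\big)$ is $O(\theta^{2d+2})$ at zero. Up to an even polynomial in $\theta$ of degree at most $2d$, which $\Lambda$ annihilates, it equals

$$\cos(a-b)\theta-\sum_{j=0}^d\frac{(-b)^j\partial_a^j\cos a\theta+(-a)^j\partial_b^j\cos b\theta}{j!}.$$

Applying $\Lambda$, we obtain

$$\kappa_0(a,b):=\langle\Phi_1(a),\Phi_1(b)\rangle=c_p\Big(\kappa_{11}(a,b)-\sum_{j=1}^d\frac{(-b)^j\partial_a^j|a|^p+(-a)^j\partial_b^j|b|^p}{j!}\Big).$$

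For $1\le j\le d<p$, the derivative $\partial_\beta^j\kappa_{1\beta}(a,b)$ is jointly continuous and equals $(-b)^j\partial_a^j|a|^p$ at $\beta=0$. This term is therefore a limit in $\mathscr K$ of forward difference quotients of $\beta\mapsto\kappa_{1\beta}$. The other terms are treated symmetrically.

(b) The function $\kappa(1,z)/(1+|z|^p)$ vanishes at zero and at infinity. Choose a real $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $|\kappa(1,z)-\chi(z)|\le\varepsilon(1+|z|^p)$. Write $\chi(z)=\int\zeta(\theta)e^{i\theta z}d\theta$ with a Schwartz function $\zeta$. All moments of $\zeta$ vanish, so $\chi(z)=\int\zeta(\theta)e(\theta z)d\theta$.

Put $\Psi_1(a)(\theta)=|a\theta|^{p+1}\overline{\zeta(a\theta)}$. Then $\Psi_1$ is continuous, and $\|\Psi_1(a)\|^2$ is a constant multiple of $|a|^p$. A change of variable gives

$$\langle\Psi_1(a),\Phi_1(b)\rangle=|a|^p\chi(b/a)\qquad(a\ne0).$$

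Hence $|\kappa(a,b)-\langle\Psi_1(a),\Phi_1(b)\rangle|\le\varepsilon(|a|^p+|b|^p)$ for all $a,b$. Take $\Psi x=\Psi_1\circ x$ and integrate. ∎

## 3. Main results

In the proofs concerning $L^p$, we translate a common fixed point to $0$, intersect $C$ with a closed ball about $0$ containing $x$, and write $u(t)=T(t)x$. The curve $u$ is bounded and uniformly continuous. The functions $\|u(t)\|$ and $\|u(t+h)-u(t)\|$, for $h\in G_+$, are nonincreasing and hence convergent.

If $c\ge0$ and $\|c\|_1\le1$, then $u_c(t)$ is a convex combination of $0$ and points of the orbit. So Lemma 2.1 gives

$$\lim_{t\to\infty}\sup_{h\in G_+}\|T(h)u_c(t)-u_c(t+h)\|=0.\tag{3.1}$$

**Theorem 3.1.** *Let $1<p<\infty$ and $p\notin\{4,6,\dots\}$. Let $T$ be a nonexpansive semigroup on a closed convex set $C\subset L^p$, with $\mathscr F\ne\emptyset$. Then $\langle T(\cdot)x,g\rangle\in\mathscr A$ for all $x\in C$ and $g\in L^{p'}$.*

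*Proof.* Let $v=\Phi\circ u$ and $K_{\alpha\beta}(s,t)=\kappa_{\alpha\beta}[u(s),u(t)]$. Applying (3.1) to $\alpha u$ and $\beta u$, we get

$$\|\alpha u(s+h)-\beta u(t+h)\|\le\|\alpha u(s)-\beta u(t)\|+o(1)$$

as $s,t\to\infty$, uniformly in $h\in G_+$. Since $\|u(t)\|$ converges, $K_{\alpha\beta}$ satisfies (2.1).

By Lemma 2.6(a), the kernel $\langle v(t),v(s)\rangle$ is a uniform limit of linear combinations of the $K_{\alpha\beta}$. It therefore converges along every diagonal, and so $v$ is steady.

By Lemma 2.6(b), each $K_{\alpha\beta}$ is a uniform limit of kernels $\langle v(t),\Psi u(s)\rangle$. Lemma 2.4, with $r=2$, shows that each $K_{\alpha\beta}$ is regular. Hence $\langle v(t),v(s)\rangle$ is regular, and Lemma 2.5 gives $\langle v(\cdot),z\rangle\in\mathscr A$ for every $z\in H$.

Finally, write $g=|y|^{p-2}y$ with $y\in L^p$, and apply Lemma 2.6(b) to $\kappa(a,b)=|a|^{p-2}ab$. It shows that $\langle u(\cdot),g\rangle$ is a uniform limit of functions $\langle v(\cdot),\Psi y\rangle$. ∎

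**Theorem 3.2.** *Let $1<p<\infty$ and $p\notin\{4,6,\dots\}$. For signed measures $\mu_n$ on $G_+$ with bounded total variations, the following are equivalent.*

(i) *$\hat\mu_n(\xi)$ converges for every $\xi\in\hat G$.*

(ii) *$M_nx$ converges weakly for every nonexpansive semigroup with $\mathscr F\neq\emptyset$ on a closed convex subset $C$ of any $L^p$ space, and every $x\in C$.*

*Proof.* Theorem 3.1, Lemma 2.3(a) and reflexivity show that (i) implies (ii).

Conversely, the span of $\cos2\pi\omega$ and $\sin2\pi\omega$ in $L^p(0,1)$ is isometric to the Euclidean plane. Identify it with $\mathbb C$ and take $T(s)x=e^{i\xi s}x$. Then $M_nx=\hat\mu_n(\xi)x$. ∎

The next theorem has no exceptional exponents. For even $p$, we expand a functional of the form $y\mapsto\mathfrak m\|u(\cdot)-y\|^p$ in powers of $y$. Functionals of this kind are minimized in the usual asymptotic center arguments, as in [24].

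**Theorem 3.3.** *Let $1<p<\infty$, and let $\mu_n$ be probability measures on $G_+$. Consider all nonexpansive semigroups with $\mathscr F\ne\emptyset$ on closed convex subsets of $L^p$ spaces.*

(a) *If $\hat\mu_n$ converges pointwise to a function $\sigma$ which vanishes off a countable set, then $M_nx$ converges weakly for every such semigroup and every $x$. The limit depends only on the orbit and on $\sigma$.*

(b) *The means $M_nx$ converge weakly to a point of $\mathscr F$ for every such semigroup and every $x$ if and only if (1.3) holds.*

*Proof.* (a) By Theorem 3.1 and Lemma 2.3(a), we may assume that $p\ge4$ is even. Put $r=p/2$.

*Step 1: $u$ is steady in $L^p$, and $u^2$ is steady in $L^r$.*

Let $\|c\|_1=1$, and apply (3.1) to the positive and negative parts $c^\pm$. This gives $\|u_c(t+h)\|\le\|u_c(t)\|+o(1)$ uniformly in $h\in G_+$. So $\|u_c(t)\|$ converges, and $u$ is steady.

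Since $\|u_c(t)\|^p$ is a polynomial in $c$, polarization shows that every integral $\int u(t+h_1)\cdots u(t+h_p)$ converges. Thus $\|(u^2)_c(t)\|_r^r$ converges whenever $c\ge0$.

For general $c$ with $\|c\|_1=1$, put $a^\pm=(u^2)_{c^\pm}(t)$. The quantity

$$\Delta(t)=\tfrac12\|a^+\|_r^r+\tfrac12\|a^-\|_r^r-\big\|\tfrac12(a^++a^-)\big\|_r^r$$

converges. By (2.2) and boundedness,

$$2^{-r}\|a^+-a^-\|_r^r\le\Delta(t)\le L\|a^+-a^-\|_r,$$

with $L$ independent of $c$. Hence $\limsup\|(u^2)_c\|_r\le2(L\liminf\|(u^2)_c\|_r)^{1/r}$. Young's inequality and scaling show that $u^2$ is steady.

*Step 2: a family of regular kernels.*

For $1\le l<p$, define $m_l\in L^{p/l}$ by $\langle m_l,g\rangle=\mathfrak m\langle u^l,g\rangle$, and put $m_0=1$. We claim that the kernels

$$\Gamma_{ij}(s,t)=\int_\Omega m_{p-i-j}\,u(s)^iu(t)^j,\qquad j\in\{1,2\},\ 0\le i\le p-j,$$

are regular. For $0\le\alpha,\beta\le\frac12$, put

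$$K^{\alpha\beta}(s,t)=\mathfrak m_\tau\big\|\tfrac12u(\tau)+\alpha u(s)-\beta u(t)\big\|^p.$$

By invariance of $\mathfrak m$, the function $\lambda(s)=\mathfrak m_\tau\|u(\tau)-u(s)\|$ is nonincreasing. The sum of the defects of $T(h)$ on the three points $0,u(s),u(\tau)$ has mean

$$\|u(s)\|-\|u(s+h)\|+\lambda(s)-\lambda(s+h).$$

This tends to zero as $s\to\infty$, uniformly in $h$. Lemma 2.1 and Jensen's inequality give the same conclusion for

$$\mathfrak m_\tau\big\|T(h)\big(\tfrac12u(\tau)+\alpha u(s)\big)-\tfrac12u(\tau+h)-\alpha u(s+h)\big\|.$$

Together with (3.1) for $\beta u$ and the invariance of $\mathfrak m$, this proves (2.1) for $K^{\alpha\beta}$.

Fix $\alpha$ and expand in $\beta$:

$$K^{\alpha\beta}=K^{\alpha0}-p\beta P_1+\tbinom p2\beta^2P_2+O(\beta^3),\qquad P_j=\sum_{i=0}^{p-j}\tbinom{p-j}i2^{i+j-p}\alpha^i\Gamma_{ij}.$$

The error is uniform in $s,t$. The kernel $K^{\alpha0}$ depends only on $s$ and converges by (2.1), so it is regular.

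It follows that $-P_1$, the uniform limit of $(K^{\alpha\beta}-K^{\alpha0})/(p\beta)$, is descending. By Lemma 2.4 with $v=u$, the kernel $P_1$ is regular.

Next, $\binom p2P_2$ is the uniform limit of the descending kernels $\beta^{-2}(K^{\alpha\beta}-K^{\alpha0}+p\beta P_1)$. By Lemma 2.4 with $v=u^2$, the kernel $P_2$ is regular. Polynomial interpolation in $\alpha$ proves the claim.

*Step 3: the set where $m_2$ is positive.*

Let $\mathfrak n$ be any mean on the bounded continuous functions on $G_+$, and let $A\subset\Omega$ have finite measure. For $1\le l<p$,

$$\mathfrak n\int_A|u|^l=0\iff\mathfrak n\int_A\min(1,|u|)=0.\tag{3.2}$$

This follows from $|z|^l\le\varepsilon|z|^p+L_\varepsilon\min(1,|z|)$ and $\min(1,|z|)\le\varepsilon+L_\varepsilon|z|^l$. In particular, up to null sets, $S=\{m_l>0\}$ is the same for all even $l$ with $0<l<p$.

For $j=1,2$, the curve $m_{p-2j}^{1/2}u^j$ is bounded and continuous in $L^2$, and its inner product kernel is $\Gamma_{jj}$. By Lemma 2.5, $\langle u^j,m_{p-2j}^{1/2}z\rangle\in\mathscr A$ for every $z\in L^2$. The functions $m_{p-2j}^{1/2}z$ with $z\in L^2(S)$ are dense in $L^{(p/j)'}(S)$, because their annihilator is zero. Hence

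$$\langle u(\cdot)^j,1_Sg\rangle\in\mathscr A\qquad(g\in L^{(p/j)'},\ j=1,2).\tag{3.3}$$

*Step 4: the complement of $S$.*

Let $\mathfrak n$ be the limit of $\int\cdot\,d\mu_n$ along any free ultrafilter. Define $n_l$ from $\mathfrak n$ as $m_l$ was defined from $\mathfrak m$. We show that $w=1_{S^c}n_2$ is zero.

Suppose that $g\in L^{r'}$ annihilates $V(u^2)$. Then $\langle u(t)^2,g\rangle\to0$. By (3.3), the function $f=\langle u^2,1_{S^c}g\rangle$ lies in $\mathscr A$. Moreover, $\mathfrak m|f|\le\int_{S^c}m_2|g|=0$. Lemma 2.3(b) gives $\langle w,g\rangle=\mathfrak nf=0$. Therefore $w\in V(u^2)$.

Lemma 2.5, applied to $\Gamma_{p-2,2}$, now shows that the nonnegative function $f_1(s)=\int u(s)^{p-2}w$ belongs to $\mathscr A$. We have $\mathfrak mf_1=\int m_{p-2}w=0$. A second use of Lemma 2.3(b) yields

$$\int_{S^c}n_{p-2}\,n_2=\mathfrak nf_1=0.$$

By (3.2), the two nonnegative factors have the same zero set. Thus $w=0$.

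Using (3.2) with $l=1$ and approximating $g$ by simple functions, we get $\mathfrak n|\langle u,1_{S^c}g\rangle|=0$ for every $g\in L^{p'}$. The ultrafilter was arbitrary, so $\int\langle u,1_{S^c}g\rangle d\mu_n\to0$. By (3.3) and Lemma 2.3(a), the integrals $\int\langle u,1_Sg\rangle d\mu_n$ converge to a limit determined by $u$, $g$ and $\sigma$. This proves (a).

(b) Necessity follows from the rotations used in Theorem 3.2. If (1.3) holds, then $\sigma=1_{\{0\}}$, as it is for the Cesàro means. By (a), $M_nx$ and the Cesàro means $y_n$ have the same weak limit. It is known that $\|y_n-T(h)y_n\|\to0$ for every $h$; see [10] for $G=\mathbb Z$ and [24, Lemma 2.3] for $G=\mathbb R$. Since $I-T(h)$ is demiclosed [7], the limit belongs to $\mathscr F$. ∎

Let $\pi_n$ denote the $n$th prime.

**Corollary 3.4.** *Let $T$ be a nonexpansive semigroup with $\mathscr F\ne\emptyset$ on a closed convex set $C\subset L^p$, $1<p<\infty$. Let $P$ be a nonconstant real polynomial with $P(\mathbb N)\subset G_+$. For every $x\in C$, both*

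$$\frac1N\sum_{n=1}^NT(P(n))x\qquad\text{and}\qquad\frac1N\sum_{n=1}^NT(P(\pi_n))x$$

*converge weakly. If $G=\mathbb R$ and $P(n)=n^2+\sqrt2\,n$, both converge weakly to the same common fixed point as (1.1).*

*Proof.* If a nonconstant coefficient of $\xi P/2\pi$ is irrational, the corresponding exponential averages tend to zero. This is Weyl's theorem for the integers and the Vinogradov–Rhin theorem [20] for the primes.

Only countably many $\xi$ remain. For these, $e^{i\xi P(n)}$ is periodic. The averages then converge, by periodicity and by the prime number theorem for arithmetic progressions. For $n^2+\sqrt2\,n$, only $\xi=0$ remains. Apply Theorem 3.3. ∎

Nonexpansive maps need not be weakly continuous. Along their own orbits, however, we have the following.

**Theorem 3.5.** *Under the assumptions of Theorem 3.1, suppose that $t_n\to\infty$ and $T(t_n)x\rightharpoonup w$. Then $T(t_n+h)x\rightharpoonup T(h)w$ for every $h\in G_+$. Consequently, each $T(h)$ maps the set of weak cluster points of the orbit at infinity onto itself.*

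*Proof.* It suffices to show that $w'=T(h)w$ whenever $u(t_n+h)\rightharpoonup w'$ along a subsequence. Pass to that subsequence, and choose $q$ containing all its tails. Let $\delta(s,t)$ be the defect of $T(h)$ on $u(s),u(t)$.

The kernel $K=K_{11}$ from the proof of Theorem 3.1 is regular. Hence $K_q(s,-s)-K_q(s+h,-s)\to0$ as $s\to\infty$. Since $\|u(t)\|$ converges, this implies

$$\lim_{s\to\infty}\lim_{t\to q}\delta(s,t)=0.$$

Given $\varepsilon>0$, we can therefore choose inductively a further subsequence on which all pairwise defects are below $\gamma(\varepsilon)$. By Mazur's lemma, convex combinations of the pairs $(u(t_n),u(t_n+h))$ from this subsequence converge in norm to $(w,w')$. Lemma 2.1 gives $\|T(h)w-w'\|\le\varepsilon$.

For surjectivity, apply the first assertion to a weakly convergent subsequence of $u(t_n-h)$. ∎

We turn to general uniformly convex spaces. For a real function $f$ on $\mathbb Z$ supported in $[1,N]$, put

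$$A_f(h)=\frac1N\sum_nf(n)f(n+h),\qquad[f]_k=\Big(\frac1N\sum_h|A_f(h)|^k\Big)^{1/k}.$$

The proof below starts with random sampling, as in Maurey's empirical method. No upper bound on $f$ is assumed.

**Theorem 3.6.** *Let $C$ be a bounded closed convex subset of a uniformly convex Banach space, and let $\varepsilon>0$. There are an even integer $k$ and $\delta>0$ such that*

$$\Big\|\frac1N\sum_{n=1}^Nf(n)T^nx\Big\|\le\varepsilon$$

*whenever $T:C\to C$ is nonexpansive, $x\in C$, $N\ge1/\delta$, and $f$ is supported in $[1,N]$ with $f\ge-1$ and $[f]_k\le\delta$.*

*Proof.* We may assume that $C$ lies in the unit ball, and it is enough to obtain the bound $5\varepsilon$. Write $x_n=T^nx$, $\nu=f+1_{[1,N]}$ and $\bar\nu=N^{-1}\sum\nu(n)$. For $k=2m$ and $\mathbf n\in\mathcal Q=\{1,\dots,N\}^k$, put

$$D(\mathbf n)=\Big\|\frac1m\sum_{i=1}^m(x_{n_i}-x_{n_{m+i}})\Big\|,\qquad\varrho(\mathbf n)=\prod_{i=1}^m\nu(n_i).$$

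For uniformly distributed $\mathbf n$, the summands in $D$ are independent, symmetric and bounded by $2$. A uniformly convex space has Rademacher type greater than one [17]. We can therefore fix $m$, depending only on the space and $\varepsilon$, so that $N^{-k}\sum D\le\varepsilon$. The triangle inequality gives

$$\bar\nu^{m-1}\Big\|\frac1N\sum_{n=1}^N(\nu(n)-\bar\nu)x_n\Big\|\le N^{-k}\sum_{\mathcal Q}\varrho D.\tag{3.4}$$

Assume $\delta\le\frac12$. Then $(\bar\nu-1)^2=N^{-1}\sum_hA_f(h)\le2\delta$. Thus $N^{-1}\sum|f|\le3$, $|A_\nu|\le|A_f|+7$ and $[\nu]_k\le15$. Also, $[1_I]_k\le2$ for every $I\subset[1,N]$.

Partition $\mathcal Q$ into lines $\ell$ in the direction $(1,\dots,1)$. There are at most $kN^{k-1}$ of them. For any $f_1,\dots,f_k$ supported in $[1,N]$, expansion of the square and Hölder's inequality give

$$\sum_\ell\Big|\sum_{\mathbf n\in\ell}\prod_if_i(n_i)\Big|^2=N^k\sum_h\prod_iA_{f_i}(h)\le N^{k+1}\prod_i[f_i]_k.$$

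For an interval $I\subset[1,N]$, let $S(\ell,I)$ be the sum of $\varrho-1$ over the points of $\ell$ with $n_k\in I$. We have $\varrho-1=\sum_{i\le m}f(n_i)\prod_{j<i}\nu(n_j)$. The last estimate and the Cauchy–Schwarz inequality therefore yield

$$N^{-k}\sum_\ell|S(\ell,I)|\le c_k\sqrt\delta,\qquad c_k=m(k15^{k-1})^{1/2}.$$

Let $Q\le N$, and divide $[1,N]$ into $Q$ intervals, each with at most $2N/Q$ integers. They cut each line into blocks. A segment $J\subset\ell$ consists of full blocks and at most two partial ones. Since $\varrho\ge0$, a partial block belonging to $I$ contributes at most $|S(\ell,I)|+2N/Q$ in absolute value. Hence

$$N^{-k}\sum_\ell\max_{J\subset\ell}\Big|\sum_J(\varrho-1)\Big|\le Qc_k\sqrt\delta+\frac{4k}Q.\tag{3.5}$$

Along a line, every distance $\|x_{n_i}-x_{n_j}\|$ is nonincreasing, and the sum of these distances over $i<j$ lies in $[0,k^2]$. So the line splits into at most $M=1+k^2/\gamma(\varepsilon)$ segments on each of which this sum varies by at most $\gamma(\varepsilon)$.

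On such a segment, apply Lemma 2.1 to the two averages defining $D$. It shows that a later value of $D$ exceeds an earlier one by at most $2\varepsilon$. Thus the running minimum $\tilde D$ on the segment is nonincreasing, takes values in $[0,2]$, and satisfies $\tilde D\le D\le\tilde D+2\varepsilon$. In particular,

$$\varrho D\le D+2\varepsilon\varrho+(\varrho-1)\tilde D.$$

Summation by parts on each segment, together with (3.5), gives

$$N^{-k}\sum_{\mathcal Q}\varrho D\le\varepsilon+2\varepsilon\bar\nu^m+2M\Big(Qc_k\sqrt\delta+\frac{4k}Q\Big).$$

Choose $Q$ with $8Mk/Q\le\varepsilon$. Since $|\bar\nu-1|\le\sqrt{2\delta}$, inequality (3.4) gives the bound $5\varepsilon$ once $\delta\le1/Q$ is small enough. ∎

The passage from such an estimate to the primes follows the comparison method of [13].

**Corollary 3.7.** *Let $T$ be a nonexpansive self-map of a closed convex subset $C$ of a uniformly convex Banach space. Suppose that $T$ has a fixed point, and let $x\in C$.*

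(a) *If the norm is Fréchet differentiable, then $N^{-1}\sum_{n\le N}T^{\pi_n}x$ converges weakly.*

(b) *If $\boldsymbol\mu$ is the Möbius function, then $N^{-1}\sum_{n\le N}\boldsymbol\mu(n)T^nx\to0$ in norm.*

*Proof.* We may assume that $C$ is bounded.

(a) By the prime number theorem, it suffices to treat $y_N=N^{-1}\sum_{n\le N}\vartheta(n)T^nx$. Given $\varepsilon$, take $k$ and $\delta$ from Theorem 3.6.

The $2k$ points $n+h_i$ and $n+h_i+h$, for $1\le i\le k$, are vertices of a cube of dimension $k+1$. Place $f$ at these vertices and the constant $1$ at the others. The Gowers–Cauchy–Schwarz inequality on $\mathbb Z/(k+1)N\mathbb Z$ gives

$$[f]_k^k\le(k+1)^{k+1}\|f\|_{U^{k+1}}^{2k}.$$

By Lemma 2.2, we can therefore fix $w$ so that Theorem 3.6 applies to $(\nu_{w,b}-1)1_{[1,N']}$ for all admissible $b$ and all large $N'$. Use it for the map $T^W$ and the points $T^bx$, with $N'=\lfloor N/W\rfloor$. Splitting $y_N$ into residue classes, we obtain

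$$\limsup_{N\to\infty}\Big\|y_N-\frac1{\phi(W)}\sum_{\substack{1\le b\le W\\(b,W)=1}}\frac1{N'}\sum_{n=1}^{N'}T^{Wn+b}x\Big\|\le\varepsilon.$$

Each inner average converges weakly by Theorem 1.1. As $\varepsilon$ is arbitrary, $(y_N)$ is weakly Cauchy, and hence weakly convergent.

(b) For $f=\boldsymbol\mu1_{[1,N]}$ we have $|A_f|\le1$. Parseval's identity gives

$$[f]_k^k\le\frac1N\sum_hA_f(h)^2\le\sup_\xi\Big|\frac1N\sum_{n\le N}\boldsymbol\mu(n)e^{i\xi n}\Big|^2.$$

The right side tends to zero by Davenport's theorem [11]. Apply Theorem 3.6. ∎

**Remark 3.8.** We have not decided whether Theorems 3.1, 3.2 and 3.5 hold for $p=4,6,\dots$. Nor have we decided whether Theorem 3.3 extends to all the spaces of Theorem 1.1.
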